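# Hidden Unit Specialization in Deep Tapering Networks: Exact Learning Curves for ReLU and Sigmoidal Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exact formulas for the learning curves of deep, fully connected networks in a matching student teacher scenario. The depth $L$ is arbitrary but fixed, and the widths taper as $N\gg K_1\gg\dots\gg K_L\gg\ln K_1$. We assume Gaussian inputs and label noise, random weight matrices with orthonormal rows, a centered Lipschitz activation with a non-zero linear component, and equilibrium training at the Bayes-optimal temperature. The layers specialize one after another, from the output towards the input: layer $l$ does so at $P=\alpha NK_l$ examples. On each of these scales a variational formula gives the free energy. For all but countably many $\alpha$, it also gives the generalization error and the specialization order parameters. In every layer, the overlap of a ReLU unit is a continuous function of its signal strength, whereas sigmoidal overlaps have a gap. In sufficiently deep networks, however, the learning curve jumps for both activations. We also construct ReLU students with vanishing error in which any prescribed units, in any layers, are anti-aligned with the teacher.

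*Keywords:* Deep Neural Networks, Machine Learning, Statistical Physics

## 1. Introduction

A layered network that learns from a teacher network must, at some point, assign its hidden units to those of the teacher. For a single hidden layer, this specialization has been analysed since the 1990s [2, 3, 4]. Oostwal, Straat and Biehl [1] asked how it depends on the activation function. Using a high-temperature limit and a site-symmetric ansatz, they reported a discontinuous transition for three or more sigmoidal units and a continuous one for rectified linear units (ReLU). They also found that a wide ReLU student can generalize with units that point opposite to the teacher's. Replica calculations have since extended the comparison to finite temperature [5, 6].

The interest in ReLU comes from deep networks, which [1] names as the ultimate target of the analysis. Much less is known there. When the number of examples is comparable to the width, a deep network behaves like a linear model. This was predicted in [7] and proved for odd activations in [8]. Units do not specialize in that regime.

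The closest work is that of Barbier et al. [9], who use the replica method for widths proportional to the input dimension. They predict that specialization spreads from the input towards the output, and that it is inhomogeneous within a layer. Their analysis requires a vanishing second Hermite coefficient for two hidden layers, which excludes ReLU. From three layers on, it also requires a vanishing first coefficient, which excludes sigmoids. Nguyen and Barbier [10] give a heuristic cavity treatment for at most two hidden layers, again with vanishing second coefficient. We know of no published proof of an exact learning curve in the specialization regime of a deep, fully connected ReLU or sigmoidal network.

Here we give such a proof for strongly tapering widths, at any fixed depth. The setting is Bayes-optimal learning with Gaussian inputs and noise, orthonormal weights and centered activations. All hidden layers are learned. We use no replica or symmetry ansatz and no high-temperature limit.

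The layers turn out to specialize in the order opposite to that predicted in [9] for proportional widths. Through the linear component of the activation, layer $l$ sees the input via the product $W_l\cdots W_1$. This product has only $NK_l$ entries and can be learned long before its factors. The distinction between ReLU and sigmoidal activation found in [1] persists in every layer at the level of single units. At the level of the learning curve, it disappears when the network is deep enough.

Section 2 defines the model. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and Analysis

### 2.1. Network architecture and activation functions

Fix $L\ge1$ and put $K_0=N$, $K_{L+1}=1$. For $1\le m\le L$, the matrix $W_m\in\mathbb R^{K_m\times K_{m-1}}$ has orthonormal rows. The readout is fixed to $W_{L+1}=(1,\dots,1)/\sqrt{K_L}$. Local potentials and output are
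$$x_1=W_1\xi,\qquad x_{m+1}=W_{m+1}\,g(x_m),\qquad \sigma_W(\xi)=x_{L+1}.$$
For $L=1$ this is the soft committee machine. We let $N\to\infty$ with
$$K_m/K_{m-1}\to0\quad(1\le m\le L),\qquad K_L\to\infty,\qquad (\ln K_1)/K_L\to0. \tag{1}$$
An example is $K_m\sim N^{\gamma_m}$ with $1>\gamma_1>\dots>\gamma_L>0$. The ratios may also vanish arbitrarily slowly.

The activation $g$ is Lipschitz and non-linear. For standard normal $z$ it satisfies $\mathbb Eg(z)=0$ and $\mathbb Eg(z)^2=1$. Let $c_n$ be its coefficients in the orthonormal Hermite basis, and assume $c:=c_1\neq0$. Define
$$k(\rho)=\sum_{n\ge1}c_n^2\rho^n,\qquad \kappa(\rho)=k(\rho)-c^2\rho .$$
The two main examples are centered and normalized versions of those in [1].

**a) Sigmoidal activation.** For $g(x)=\sqrt3\,\mathrm{erf}(x/\sqrt2)$, we have $k(\rho)=\frac6\pi\arcsin(\rho/2)$ and $c_2=0$.

**b) ReLU activation.** For $g(x)\propto\max\{0,x\}-1/\sqrt{2\pi}$,
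$$c^2=\frac{\pi}{2(\pi-1)},\qquad \kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho-1}{\pi-1}.$$

### 2.2. Student and teacher scenario

Under the prior $\mu$, the matrices $W_1,\dots,W_L$ are independent and uniformly distributed. The teacher $W^*$ is drawn from $\mu$. The training set $\mathbb D$ consists of $P$ independent pairs
$$\xi^\nu\sim\mathcal N(0,I_N),\qquad \tau^\nu=\sigma_{W^*}(\xi^\nu)+\beta^{-1/2}z^\nu ,$$
with standard normal noise $z^\nu$ and fixed $\beta>0$. The student is drawn from the Gibbs measure
$$Z^{-1}e^{-\beta E(W)}\,d\mu(W),\qquad E(W)=\tfrac12\sum_\nu\big(\sigma_W(\xi^\nu)-\tau^\nu\big)^2 .$$
This is the posterior distribution of the teacher. The quenched free energy is a mutual information, up to a constant:
$$-\mathbb E\ln Z-P/2=I(W^*;\mathbb D).$$

### 2.3. Generalization error and order parameters

The generalization error is $\epsilon_g=\frac12\mathbb E(\sigma_W(\xi)-\sigma_{W^*}(\xi))^2$ for a fresh input $\xi$. It equals the smallest mean square error with which any learning rule can predict $\sigma_{W^*}(\xi)$.

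The student teacher overlaps of layer $m$ form the matrix $R_m=\mathrm{Cov}_\xi(x_m,x_m^*)$. The unit vector $v_m=(W_{L+1}\cdots W_{m+1})^\top$ is the effective readout of that layer. We measure specialization by the weighted moments
$$M_m^{(n)}=\sum_{i,j}v_{m,i}\,v^*_{m,j}\,(R_m)_{ij}^{\,n},\qquad n\ge2. \tag{2}$$
They do not depend on how the units are labelled. Moreover $|M_m^{(n)}|\le\text{const}\cdot\max_{ij}|(R_m)_{ij}|^{n-2}$. A non-zero limit for some $n\ge3$ therefore means that individual units, and not merely subspaces, are correlated with the teacher.

### 2.4. The free energy functional

Fix a layer $l$ and put $a=c^{2(l-1)}$. Let $V=1$ if $l=L$, and $V\sim\mathcal N(0,1)$ if $l<L$. This is the limiting law of the entries of $\sqrt{K_l}\,v_l$. For a measurable profile $q:\mathbb R\to[0,1)$, put
$$A=\mathbb E\,\kappa(aq(V)),\qquad B=\mathbb E\,V^2\kappa(aq(V)),\qquad \rho_m=k^{\circ(m-l-1)}(c^2a+A)\quad(m>l),$$
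where $k^{\circ j}$ denotes the $j$-th iterate. Define
$$\Phi(A,B)=c^{2L}+c^{2(L-l)}B+\sum_{m=l+1}^Lc^{2(L-m)}\kappa(\rho_m)=\rho_{L+1}+c^{2(L-l)}(B-A).$$
On $[0,\kappa(a)]^2$, the function $\Phi$ is convex, non-decreasing and at most $1$. With $\epsilon[q]=1-\Phi(A,B)$, the functional is
$$F_\alpha[q]=\frac\alpha2\ln\big(1+\beta\,\epsilon[q]\big)+\mathbb E\,s(q(V)),\qquad s(q)=-\frac{q+\ln(1-q)}2. \tag{3}$$

## 3. Results and Discussion

The assumptions of Section 2 hold throughout.

### 3.1. Layer-by-layer specialization

**Theorem 1.** *Fix $1\le l\le L$ and let $P/(NK_l)\to\alpha\in(0,\infty)$. Then*
$$\frac{I(W^*;\mathbb D)}{NK_l}\to f_l(\alpha):=\min_qF_\alpha[q].$$
*For all but countably many $\alpha$, the minimizer $q_\alpha$ is almost surely unique and $\epsilon_g\to\epsilon[q_\alpha]$. For these $\alpha$ and every $n\ge2$ with $c_n\ne0$,*
$$\mathbb E\,M_m^{(n)}\to\begin{cases}0,& m<l,\\ \mathbb E\,V^2\big(a\,q_\alpha(V)\big)^n,& m=l,\\ \rho_m^{\,n},&m>l,\end{cases}$$
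*where $\rho_m$ is evaluated at $q_\alpha$.*

On the scale $NK_l$, the layers below $l$ are thus unspecialized, and those above it are already specialized. The moments in layer $l$ are those of a layer in which a unit with readout $V$ has overlap $a\,q_\alpha(V)$ with its teacher unit. The factor $a$ is the fraction of the unit's variance that is linear in the input.

As $\alpha$ runs from $0$ to $\infty$, the profile moves from $0$ to $1$. The error falls from $\epsilon^{(l)}$ to $\epsilon^{(l-1)}$, where
$$\epsilon^{(l)}=1-k^{\circ(L-l)}(c^{2l}).$$
The $L$ curves therefore join into one staircase, which ends at $\epsilon^{(0)}=0$. For ReLU with $L=2$, its levels are approximately $0.46$, $0.33$ and $0$.

The first term of (3) is concave in $(A,B)$, so it lies below its linearization. Hence every minimizer satisfies, almost surely,
$$q(V)\in\operatorname*{arg\,max}_{0\le q<1}\big\{\lambda(V)\,\kappa(aq)-2s(q)\big\},\qquad \lambda(V)=\frac{\alpha\beta\,(\partial_A\Phi+V^2\partial_B\Phi)}{1+\beta\,\epsilon[q]}. \tag{4}$$
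We call $\lambda(V)$ the signal strength of the unit. For $a=1$, this single-unit potential appears in the heuristic analysis [10], where its jump for $c_2=0$ is also noted.

### 3.2. Sigmoidal units

**Theorem 2.** *Suppose $c_2=0$. There is $q_*>0$, depending only on $g$ and $l$, such that every minimizer of $F_\alpha$ takes its values in $\{0\}\cup[q_*,1)$ almost surely. For $l=L$, the learning curve $\alpha\mapsto\epsilon[q_\alpha]$ has a jump at every $\beta>0$.*

Weak specialization thus never occurs in the layer that is being learned.

### 3.3. Rectified linear units

**Theorem 3.** *For ReLU, the maximizer in (4) is unique and continuous in $\lambda$. It vanishes for $\lambda\le(\pi-1)/a^2$ and increases strictly beyond this value. For $l=L$ and $\beta\le4/3$, the minimizer of $F_\alpha$ is unique and continuous in $\alpha$. It leaves zero at*
$$\alpha_c=(\pi-1)\,\frac{\beta^{-1}+1-c^{2L}}{c^{4(L-1)}} .$$

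For $L=1$ and $\beta\to0$, this gives $\beta\alpha_c\to\pi-1$. Dividing by the variance $(\pi-1)/2\pi$ of the unnormalized ReLU recovers the value $2\pi$ found in [1].

The negatively specialized solution of [1] also extends to all layers.

**Theorem 4.** *For ReLU, let $\Theta_m$ be any deterministic diagonal $K_m\times K_m$ matrices with diagonal entries $\pm1$. There is a student $W$ of the architecture of Section 2.1, constructed from the teacher, such that in probability*
$$\|R_m-\Theta_m\|_F^2/K_m\to0\quad(1\le m\le L),\qquad \mathbb E_\xi(\sigma_W-\sigma_{W^*})^2\to0 .$$

Reversing a ReLU changes only its linear component. The next layer is much narrower, so a rotation of low rank can repair the change. The theorem asserts that these students exist, not that they are typical of the Gibbs measure.

### 3.4. The effect of depth

**Theorem 5.** *(a) If $l<L$, then for every $\alpha>0$ every minimizer of $F_\alpha$ is positive with positive probability.*

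*(b) Fix $g$, $\beta$ and $\delta\in(0,\frac12)$. For $l=1$ and all sufficiently large $L$, no minimizer has $\epsilon[q]\in[\delta,1-\delta]$, for any $\alpha$. The learning curve jumps across this interval.*

By (a), only the top layer has a positive threshold for the onset of specialization. In the other layers, some units have large effective readouts and specialize early.

Part (b) includes ReLU. Its jump is a collective effect, since each unit responds continuously to $\lambda$. Better overlaps increase the slope $\partial_A\Phi$, which in turn strengthens the signal of every unit.

### 3.5. Practical relevance

The results describe equilibrium and the best achievable error. They make no claim about training times. Within this scope, upper layers can acquire features of the teacher from far fewer examples than the network has weights. The continuous ReLU transition is visible in the top layer, but it does not guarantee a continuous learning curve for a deep network.

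## 4. Conclusion and Outlook

For tapering networks with centered activations, we have determined the Bayes-optimal learning curve on each of the $L$ scales on which a layer specializes. The main tool is a Gaussian propagation result that holds under arbitrary dependence between student and teacher. It reduces the deep network to two scalar overlaps.

Comparable widths, activations with non-zero mean, and temperatures that do not match the label noise are not covered. It also remains open which parts of the staircase efficient algorithms can reach.

## Appendix A. Mathematical Details

### A.1. Conventions and standard facts

We write $\|\cdot\|$ for the operator norm. Scalar functions act entrywise, and $\circ$ denotes entrywise products and powers of matrices. A *contraction* is a matrix with $\|Q\|\le1$. Constants $C$ do not depend on $N$.

A *coupling* is any joint law of finitely many networks, each with marginal law $\mu$. For random quantities, $o(1)$ means convergence to zero in probability, along any sequence of couplings. For matrices it refers to the operator norm. *Replicas* are independent draws from a posterior. Together with the teacher they form an exchangeable coupling.

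Put $\chi=k'(1)=\mathbb Eg'(z)^2<\infty$. Since $\|Q\circ Q'\|\le\|Q\|\|Q'\|$, the map $k$ preserves contractions and is $\chi$-Lipschitz on them. We use three standard facts.

**(S1)** [11, Ch. 5] Let $W$ be uniform among $j\times n$ matrices with orthonormal rows, $j<n$. Then $\mathrm{Var}F\le(C/n)\,\mathbb E|\nabla F|^2$. If $F$ is 1-Lipschitz in Frobenius norm, then $\mathbb P(F>\mathbb EF+t)\le e^{-nt^2/C}$.

**(S2)** [12, Ch. 6] Let $\zeta,\zeta_u$ be standard Gaussian vectors with correlation $u$. For Lipschitz $F,F'$,
$$\mathrm{Cov}(F(\zeta),F'(\zeta_t))=\int_0^t\mathbb E\,\nabla F(\zeta)\cdot\nabla F'(\zeta_u)\,du .$$
For vector-valued Lipschitz $F$, $Z\sim\mathcal N(0,\Sigma)$ and $\phi$ with bounded second derivatives,
$$|\mathbb E\phi(F-\mathbb EF)-\mathbb E\phi(Z)|\le C_\phi\sum_{i,j}\mathbb E\Big|\int_0^1\nabla F_i(\zeta)\cdot\nabla F_j(\zeta_u)\,du-\Sigma_{ij}\Big| .$$

**(S3)** [13, 14] Suppose that $\sqrt{r_j}X_j+Z_j$ is observed for each $j$, with white noises $Z_j$, possibly alongside other data. The mutual information is concave in $r$, and in terms of posterior covariances,
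$$\partial_jI=\tfrac12\mathbb E\,\mathrm{tr\,Cov}(X_j),\qquad \partial_j^2I=-\tfrac12\mathbb E\|\mathrm{Cov}(X_j)\|_F^2 .$$

Splitting the noise into parts of variance $1-\eta$ and $\eta$, and using (S3), gives for any $X,\tilde X$ and $0<\eta<1$
$$I(X;X+Z)\le\frac{I(\tilde X;\tilde X+Z)}{1-\eta}+\frac{\mathbb E|X-\tilde X|^2}{2\eta}. \tag{5}$$

Finally, fix $T\ge1$ and $m\le L$. With probability tending to one,
$$\text{for all unit vectors } b,\quad W_{m+1}^\top b\ \text{ is within } 3/T \text{ of the cube } \{|e_i|\le T/\sqrt{K_m}\}. \tag{6}$$
This is trivial for $m=L$. For $m<L$ and fixed $b$, the vector is uniform on the sphere, and its mean distance from the cube is at most $\sqrt3/T$. Apply (S1) and a union bound over a net of $e^{O(K_{m+1})}=e^{o(K_m)}$ vectors $b$.

### A.2. Gaussian propagation for dependent networks

**Lemma 1.** *Run the same $W\sim\mu$ with activation $g$ on $\xi$, and with activation $\tilde g$ on $\tilde\xi$. Put $\varrho_1=1$ if $\tilde\xi=\xi$ and $\varrho_1=0$ if the inputs are independent. Let $\varrho_{m+1}=\sum_nc_n\tilde c_n\varrho_m^n$. Then:*

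- *$g(x_m)\cdot\tilde g(\tilde x_m)/K_m\to\varrho_{m+1}$ in every $L^p$, for $m\le L$;*
- *$\mathbb E\,x_m\cdot\tilde x_m/K_m\to\varrho_m$, for $m\le L+1$;*
- *all moments of $\sigma_W$ stay bounded.*

*Proof.* Assume inductively that the two inputs of layer $m$ have norms $\sqrt{K_{m-1}}+O(1)$ in every $L^p$. Let $\Xi$ be the square root of their Gram matrix. Conditionally, $(x_m,\tilde x_m)$ has the law of the first $K_m$ rows of $H(H^\top H)^{-1/2}\Xi$, where $H$ is a standard Gaussian $K_{m-1}\times2$ matrix.

Now $H^\top H/K_{m-1}=I+O(K_{m-1}^{-1/2})$. So $(x_m,\tilde x_m)$ lies within Euclidean distance $O(\sqrt{K_m/K_{m-1}})\to0$ of $K_m$ independent pairs of standard normal variables. Their correlation is the cosine of the angle between the two inputs. The Lipschitz maps $g,\tilde g$ preserve this approximation. Moment bounds for independent sums then give the claims and close the induction. ∎

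For two networks, define the contractions
$$G_1=W_1W_1'^\top,\qquad G_{m+1}=W_{m+1}\,k(G_m)\,W_{m+1}'^\top .$$
This is a matrix form of the usual kernel recursion [15]. By the Schur product theorem, each $G_m(W,W')$ is a positive semidefinite kernel. Also $G_m(W,W)=I$.

**Proposition 2.** *In any coupling, $\|\mathrm{Cov}_\xi(x_m,x_m')-G_m\|_F^2=o(K_m)$ for $m\le L+1$. The outputs have $\xi$-means $o(1)$. Their joint law over $\xi$ is within $o(1)$, in bounded Lipschitz distance, of the centered Gaussian law with covariances $G_{L+1}$.*

*Proof.* First let $g$ be smooth, with all derivatives bounded. Let $G_m(t)$ be the recursion started from $tW_1W_1'^\top$, so that
$$\dot G_{m+1}=W_{m+1}\big(k'(G_m)\circ\dot G_m\big)W_{m+1}'^\top .$$
Let $J_m$ be the Jacobian of $x_m$, and put $\Gamma_m(t)=J_m(\xi)J_m'(\xi_t)^\top$. Both $\Gamma_m$ and $\dot G_m$ have bounded norm. We prove by induction that, for every $t\in[0,1]$ and every coupling,
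$$\mathbb E_\xi\|\Gamma_m(t)-\dot G_m(t)\|=o(1). \tag{7}$$
For $m=1$ the two matrices coincide. Assume (7) for $m$, and drop this index.

*Consequences of (7).* By (S2), $\mathrm{Cov}_\xi(x,x')=G+o(1)$, and in particular $\mathrm{Cov}_\xi(x)=I+o(1)$. Lemma 1 gives $\mathbb E|x|^2/K\to1$. Hence the mean $\bar x=\mathbb E_\xi x$ satisfies $|\bar x|^2=o(K)$.

Apply (S2) to the pair $(x_i(\xi),x_j'(\xi_u))$, using (7) for $(W,W)$, $(W',W')$ and $(W,W')$. Uniformly in $i,j,u$, we get
$$|\mathbb E_\xi g'(x_i)-c|\le o(1)+C|\bar x_i|, \tag{8}$$
$$\big|\mathbb E_\xi\, g''(x_i(\xi))\,g''(x_j'(\xi_u))-k''(G_{ij}(u))\big|\le o(1)+C(|\bar x_i|+|\bar x_j'|). \tag{9}$$

Put $\mathcal E_{ij}=\mathrm{Cov}_\xi\big(g'(x_i(\xi)),g'(x_j'(\xi_t))\big)-\kappa'(G_{ij}(t))$. By (S2),
$$\mathcal E_{ij}=\int_0^t\Big\{\mathbb E_\xi\big[g''g''\,(\Gamma_{ij}-\dot G_{ij})\big]+\big(\mathbb E_\xi[g''g'']-k''(G_{ij})\big)\dot G_{ij}\Big\}du .$$
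The first term has squared Frobenius norm $o(K)$ by (7). So does the second, by (9), because the rows and columns of $\dot G$ have bounded length. Thus $\|\mathcal E\|_F^2=o(K)$.

*Induction step.* We have
$$\Gamma_{m+1}=W_{m+1}\,\mathrm{diag}\,g'(x)\;\Gamma\;\mathrm{diag}\,g'(x')\,W_{m+1}'^\top ,$$
and by (7) we may replace $\Gamma$ with $\dot G$. It suffices to test the result on vectors $b,b'$ from a $\frac14$-net of the unit sphere, which has $e^{o(K)}$ points.

By (6), at a cost $O(1/T)$, we may replace $W_{m+1}^\top b$ and $W_{m+1}'^\top b'$ with their projections $e,e'$ onto the cube. The function
$$(e\circ g'(x))^\top\dot G\,(e'\circ g'(x'))$$
is $CT/\sqrt K$-Lipschitz in the underlying Gaussian variables. Gaussian concentration places it within $o(1)$ of its mean, simultaneously over the net. The mean is
$$(e\circ\mathbb E_\xi g'(x))^\top\dot G\,(e'\circ\mathbb E_\xi g'(x'))+e^\top(\dot G\circ\kappa'(G))\,e'+e^\top(\dot G\circ\mathcal E)\,e' .$$
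By (8), the first term is $c^2e^\top\dot Ge'+o(1)$. The last is at most $(T^2/K)\|\dot G\|_F\|\mathcal E\|_F=o(1)$. Letting $T\to\infty$ proves (7) for $m+1$. For $m=L+1$, (7) and (S2) give the joint Gaussian limit.

*General $g$.* Let $\tilde g$ be a centered and normalized Gaussian mollification of $g$. As $\tilde g\to g$, Lemma 1 gives $\limsup_N\mathbb E|x_m-\tilde x_m|^2/K_m\to0$. Also $\tilde G_m\to G_m$ uniformly in operator norm.

For any random vector $y$, the Gaussian Poincaré inequality gives
$$\|\mathrm{Cov}_\xi(y,x_m')\|_F^2\le\|\mathrm{Cov}_\xi(x_m')\|\,\mathbb E_\xi|y|^2\le C\,\mathbb E_\xi|y|^2 ,$$
and likewise for $\tilde x_m$. All the claims therefore pass to $g$. ∎

### A.3. Reduction to two overlaps

**Lemma 3.** *(a) In any coupling, let $Q,\tilde Q$ be $K_m\times K_m$ contractions, depending arbitrarily on the networks, with $\|Q-\tilde Q\|_F^2=o(K_m)$. Then*
$$W_{m+1}\big(\kappa(Q)-\kappa(\tilde Q)\big)W_{m+1}'^\top=o(1).$$
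*The same holds with $\kappa$ replaced by a fixed power $n\ge2$, for matrices of bounded norm.*

*(b) For $l<m\le L$ and $Y=W_m\cdots W_{l+1}$, uniformly over contractions $Q$,*
$$\big\|Y\kappa(Q)Y^\top-K_l^{-1}\mathrm{tr}\,\kappa(Q)\,I\big\|_F^2=o(K_m).$$

*Proof.* (a) The difference has bounded norm. Since $|\kappa'(\rho)|\le C|\rho|$, the Cauchy–Schwarz inequality shows that its absolute entries sum to $o(K_m)$. By (6), the norm in question is at most $C/T+T^2o(1)$. The proof for powers is identical.

(b) The absolute row and column sums of $\kappa(Q)$ are at most one. By Birkhoff's theorem it is a convex combination of signed permutation matrices, of which there are $e^{O(K_l\ln K_l)}$.

For a fixed such matrix $\Pi$, the norm $\|Y\Pi Y^\top-K_l^{-1}\mathrm{tr}\,\Pi\,I\|_F$ has second moment $O(K_m^2/K_l)=o(K_m)$. It is 2-Lipschitz in the uniformly distributed matrix $Y$. By (S1), it exceeds $\eta\sqrt{K_m}$ with probability at most $e^{-\eta^2K_lK_m/C}$. A union bound, (1) and convexity finish the proof. ∎

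From now on, fix $l$ and put $K=K_l$, $D=NK$, $v=v_l$ and $U_m=W_m\cdots W_1$. The matrix $U=U_l$ has rows $u_i$, is uniformly distributed, and is independent of $v$.

Partition the possible values of $(U_{l+1},W_{l+1},\dots,W_L)$ into cells in which each matrix varies by at most $K_{l+1}/K$ in operator norm. Let $\mathcal C$ be the cell of the network. By the volume bound for nets, the partition can be chosen so that the entropy of $\mathcal C$ satisfies
$$H(\mathcal C)\le CNK_{l+1}\ln(CK/K_{l+1})=o(D). \tag{10}$$

Write $\hat M_m^{(n)}=v_m^\top G_m^{\circ n}v_m'$. By Proposition 2 and Lemma 3(a), it differs from (2) by $o(1)$ when $W'=W^*$.

**Lemma 4.** *Let $W,W'$ be coupled, lie in the same cell, and satisfy $I(W;W')=O(D)$. Put*
$$\Omega=UU'^\top,\qquad A=\mathrm{tr}\,\kappa(a\Omega)/K,\qquad B=v^\top\kappa(a\Omega)v' .$$
*Then $G_{L+1}=\Phi(A,B)+o(1)$. Up to $o(1)$, the moment $\hat M_m^{(n)}$ equals $0$ for $m<l$, equals $v^\top(a\Omega)^{\circ n}v'$ for $m=l$, and equals $\rho_m^n$ for $m>l$.*

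*Proof.* Let $m<l$ and $\Omega_m=U_mU_m'^\top$. For independent networks, $\mathbb E\|\Omega_m\|_F^2=K_m^2/N$. By (S1), the event $\|\Omega_m\|_F>\eta\sqrt{K_m}$ then has probability at most $e^{-\eta^2NK_m/C}$. By the entropy inequality, its probability under the coupling is at most
$$\frac{C\,(I(W;W')+\ln2)}{\eta^2NK_m}\to0 .$$
Lemma 3(a) with $\tilde Q=0$ now gives, by induction, $G_m=c^{2(m-1)}\Omega_m+o(1)$ for all $m\le l$.

Within a cell, $\Omega_{l+1}=I+o(1)$ and $W_m'=W_m+o(1)$ for $m>l$. Hence, for $m=l+1$,
$$G_m=\big(\rho_m-c^{2(m-l-1)}A\big)I+c^{2(m-l-1)}\,Y\kappa(a\Omega)Y^\top+o(1),\qquad Y=W_m\cdots W_{l+1}. \tag{11}$$
Suppose (11) holds for some $m\le L$. Lemma 3(b) gives $\|G_m-\rho_mI\|_F^2=o(K_m)$. By Lemma 3(a), the non-linear term in $G_{m+1}$ is then $\kappa(\rho_m)I+o(1)$. This yields (11) for $m+1$.

For $m=L+1$, (11) is the first claim. The claims on moments follow from Lemma 3(a). ∎

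### A.4. An interpolation lemma

The next lemma is a version of the adaptive interpolation and Hamilton–Jacobi methods [16, 17].

Let a signal $W$ have Hilbert space valued features $X_1,\dots,X_d$ with constant norms $|X_j|^2=b_j>0$. For $t\ge0$ and $r\in[0,\infty)^d$, observe some data indexed by $t$, together with $\sqrt{Dr_j}\,X_j+Z_j$ for each $j$. Let $i_N(t,r)$ be the mutual information divided by $D\to\infty$. If $t$ is discrete, interpolate linearly.

We say that *overlaps concentrate* if, for two replicas, each $X_j\cdot X_j'$ is within $o(1)$ of its mean $b_j-2\partial_{r_j}i_N$.

**Lemma 5.** *Let $h$ be continuous, concave and non-decreasing on the box $\prod_j[0,b_j/2]$. Assume:*

- *(H1) The information density $\iota$, the logarithm of the ratio of posterior to prior at the true signal, satisfies $\mathbb E|\iota-\mathbb E\iota|=o(D)$ for all $t,r$.*
- *(H2) The $i_N$ are uniformly Lipschitz, and $\partial_ti_N-h(\nabla_ri_N)\to0$ along any subsequence on which overlaps concentrate.*
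- *(H3) $i_N(0,r)\to\inf_q\{r\cdot p(q)+S(q)\}$, for a family of points $p(q)$ in the box and numbers $S(q)\ge0$.*

*Then*
$$i_N(t,r)\to i(t,r)=\inf_q\{r\cdot p(q)+t\,h(p(q))+S(q)\}. \tag{12}$$
*Overlaps concentrate at every point with all $r_j>0$ at which $i(t,\cdot)$ is differentiable, also along sequences $t_N\to t$.*

*Proof.* Let $i$ be a locally uniform subsequential limit. It is concave in $r$.

*Concentration.* Fix a point of differentiability of $i(t,\cdot)$ and a channel $X=X_j$. Realize that channel as the process $D\rho X+\sqrt D\,\mathsf B_\rho$, where $\mathsf B$ is a Brownian motion and $\rho=r_j$. Let $m_\rho$ and $\Sigma_\rho$ be the posterior mean and covariance of $X$. By (S3) and differentiability,
$$\eta(\delta):=\limsup_N\mathbb E|m_{\rho+\delta}-m_\rho|^2\to0\quad\text{as }\delta\to0 .$$

As in [18], (S3) provides $\rho'\in[\rho,\rho+\delta]$ with $\mathbb E\|\Sigma_{\rho'}\|_F^2\le b_j/(D\delta)$. The law of total covariance gives $\mathbb E\|\Sigma_\rho\|_F\le o(1)+\eta(\delta)$. Thus $\mathbb E\|\Sigma_\rho\|_F\to0$, and $X\cdot X'=|m_\rho|^2+o(1)$.

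Girsanov's formula gives the pointwise identity [19]
$$\iota_{\rho+\delta}-\iota_\rho=\frac D2\int_\rho^{\rho+\delta}|X-m_u|^2du+\sqrt D\int_\rho^{\rho+\delta}(X-m_u)\cdot d\mathsf B_u .$$
The last term is $O(\sqrt D)$. By (H1), the average of $|X-m_u|^2$ over the interval therefore concentrates. This average differs from $|X-m_\rho|^2$ by $O(\sqrt{\eta(\delta)})+o(1)$ in $L^1$. So $|X-m_\rho|^2$ concentrates, and so does its posterior mean $b_j-|m_\rho|^2$.

By (H2) and dominated convergence, $\partial_ti=h(\nabla_ri)$ almost everywhere. Choose a smooth, concave, non-decreasing $\tilde h$ within $\eta$ of $h$ on the box, by rescaling and mollifying.

*Upper bound.* Fix $q$, and put $p=p(q)$ and $w=\nabla\tilde h(p)\ge0$. By concavity, $\partial_ti\le\tilde h(p)+w\cdot(\nabla_ri-p)+\eta$. Integrating along lines,
$$i(t,r)\le i(0,r+tw)+t\,(\tilde h(p)-w\cdot p+\eta)\le r\cdot p+S(q)+t\,(\tilde h(p)+\eta).$$

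*Lower bound.* Mollify $i$ at scale $\delta$ with a kernel supported in the positive orthant, obtaining $i^\delta$. The defect
$$e_\delta=\big(\tilde h(\nabla_ri^\delta)-\partial_ti^\delta-\eta\big)_+$$
tends to zero locally in $L^1$. Starting from $r_0=r$, solve
$$\dot r_u=w_u:=\nabla\tilde h(p_u),\qquad p_u=\nabla_ri^\delta(t-u,r_u).$$
Differentiating $i^\delta(t-u,r_u)$ gives
$$i^\delta(t,r)\ge i^\delta(0,r_t)+\int_0^t\big(\tilde h(p_u)-w_u\cdot p_u-\eta-e_\delta(t-u,r_u)\big)du .$$
Insert (H3) at $r_t=r+\int_0^tw_u\,du$, and use $\tilde h(p_u)+w_u\cdot(p-p_u)\ge\tilde h(p)$. The right side is then at least the infimum in (12), minus $2t\eta+C\delta+\int_0^te_\delta\,du$.

The divergence of the flow is $\mathrm{tr}(\nabla^2\tilde h\,\nabla_r^2i^\delta)\ge0$, since both Hessians are negative semidefinite. The flow therefore does not contract volume. So $\int_0^te_\delta\,du$ tends to zero after averaging $r$ over any fixed cube. Let $\delta\to0$, then $\eta\to0$, and shrink the cube. ∎

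### A.5. Direct observation of tensors

Let $\omega(\rho)=\sum_{n\ge2}\omega_n\rho^n$ with $\omega_n\ge0$ and $\omega'(1)<\infty$. Put $\Psi_\omega(u)=\bigoplus_n\sqrt{\omega_n}\,u^{\otimes n}$. For $u$ uniform on the unit sphere of $\mathbb R^N$, we claim the spiked tensor formula (compare [16, 17])
$$J_N(\omega):=\frac1NI\big(u;\sqrt N\,\Psi_\omega(u)+Z\big)\to J(\omega):=\min_{0\le q<1}\Big\{\frac{\omega(1)-\omega(q)}2+s(q)\Big\}. \tag{13}$$

Apply Lemma 5 with $D=N$, $X_1=u$ and data $\sqrt{Nt}\,\Psi_\omega(u)+Z$. Rotation invariance and the Gaussian Poincaré inequality give (H1). By (S3), (H2) holds with $h(p)=\frac12(\omega(1)-\omega(1-2p))$. Comparison with a Gaussian signal through (5) gives
$$i_N(0,r)\to\tfrac12\ln(1+r)=\min_q\{r(1-q)/2+s(q)\},$$
which is (H3). This proves (13). By (S3), $J_N$ is $\frac12$-Lipschitz in the $\ell^1$ norm of $(\omega_n)$.

Now fix $n_0\ge2$ with $c_{n_0}\ne0$, and put
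$$\kappa_1(\rho)=\kappa(a\rho),\qquad \kappa_2(\rho)=c_{n_0}^2(a\rho)^{n_0},\qquad \kappa_3=\kappa_1-\kappa_2 .$$
A non-linear Lipschitz function is not a polynomial, so $\kappa_3\neq0$. Define
$$X_1=K^{-1/2}\bigoplus_i\Psi_{\kappa_1}(u_i),\qquad X_j=\sum_iv_i\Psi_{\kappa_j}(u_i)\quad(j=2,3).$$
Their squared norms are $b_j=\kappa_j(1)$. In Lemma 4 we have $A=X_1\cdot X_1'$ and $B=X_2\cdot X_2'+X_3\cdot X_3'$. Let $\mathcal Y$ denote the three observations $\sqrt{Dr_j}\,X_j+Z_j$.

**Lemma 6.** *With $\omega_V=r_1\kappa_1+V^2(r_2\kappa_2+r_3\kappa_3)$, we have $I(W;\mathcal Y)/D\to\mathbb E\,J(\omega_V)$.*

*Proof.* By continuity we may assume that all $r_j>0$. Since
$$I(v;\mathcal Y)\le I(v;\mathcal Y\mid U)\le\tfrac K2\ln(1+CN)=o(D),$$
we may condition on $v$. Put $V_i=\sqrt K\,v_i$. The empirical law of the $V_i^2$ converges to that of $V^2$, with mean one throughout. By (13) and the Lipschitz property, $K^{-1}\sum_iJ_N(\omega_{V_i})\to\mathbb EJ(\omega_V)$.

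*Upper bound.* Write $U=(\tilde U\tilde U^\top)^{-1/2}\tilde U$, where $\tilde U$ has independent uniform unit rows. As $K=o(N)$, the matrices $U\tilde U^\top$ and $\tilde U\tilde U^\top$ tend to $I$ in operator norm, in every $L^p$. For either of them, say $Q$, separating the diagonal gives
$$\|\kappa_j(Q)-b_jI\|\le C\big(\|Q-I\|+\|Q-I\|^2\big).$$
Thus $\mathbb E|X_j-\tilde X_j|^2\to0$, and by (5) we may replace $U$ with $\tilde U$. For independent rows, the information is at most
$$\sum_iI(\tilde u_i;\mathcal Y\mid\tilde u_j,\ j\ne i)=N\sum_iJ_N(\omega_{V_i}).$$

*Lower bound.* We use successive decoding, as for multiple access channels. Order the units so that $|V_1|\ge|V_2|\ge\cdots$, and write $I(U;\mathcal Y)=\sum_iI(u_i;\mathcal Y\mid u_{<i})$. Given $u_{<i}$, the vector $u_i$ is uniform on a sphere in dimension $N'=N-i+1$. Put $\omega=\omega_{V_i}$.

Subtract the known terms. In tensor order $n$, let $r_{(n)}\in\{r_2,r_3\}$ belong to the sum channel containing that order. Combine the $i$-th block of the first channel with this sum channel, using normalized weights proportional to $\sqrt{r_1}$ and $\sqrt{r_{(n)}}\,V_i$. The result is
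$$y^{(n)}=\sqrt{N\omega_n}\Big(u_i^{\otimes n}+\sum_{j>i}\gamma_{jn}u_j^{\otimes n}\Big)+Z^{(n)},\qquad \gamma_{jn}=\frac{r_{(n)}V_iV_j}{r_1+r_{(n)}V_i^2}\in[-1,1].$$
The Donsker–Varadhan inequality and the orthogonality of the rows give
$$I(u_i;\mathcal Y\mid u_{<i})\ge N\omega(1)-\mathbb E\ln\int e^{\sqrt N\,\Psi_\omega(w)\cdot y}\,dw ,$$
where $dw$ is the uniform law on the same sphere.

Let $\Pi$ project onto the span of the $u_j$ with $j\ge i$. Since all orders satisfy $n\ge2$, the signal part of the exponent is at most $N\omega(|\Pi w|)$. Take an $\eta$-net of the unit sphere of this span, with at most $(3/\eta)^K$ points $e$. The integral is at most
$$e^{N\omega'(1)\eta}\sum_eZ_e,\qquad Z_e=\int e^{N\omega(w\cdot e)+\sqrt N\,\Psi_\omega(w)\cdot Z}\,dw .$$

Each $Z_e$ is the partition function of the single-vector problem in dimension $N'$, at signal strength $N\ge N'$. Hence $\mathbb E\ln Z_e\le N\omega(1)-N'J_{N'}(\omega)$. Moreover $\ln Z_e$ is $\sqrt{N\omega(1)}$-Lipschitz in $Z$. The Gaussian maximal inequality yields
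$$I(u_i;\mathcal Y\mid u_{<i})\ge N'J_{N'}(\omega)-N\omega'(1)\eta-K\ln\tfrac3\eta-\sqrt{2N\omega(1)K\ln\tfrac3\eta}.$$
Sum over $i$, using $\omega(1)\le\omega'(1)\le C(1+V_i^2)$ and $K=o(N)$. Then let $\eta\to0$. ∎

### A.6. Proof of Theorem 1

We apply Lemma 5 to the features $X_1,X_2,X_3$. The data consist of $tD$ examples and the teacher's cell $\mathcal C$. Put
$$2p_1(q)=b_1-\mathbb E\kappa_1(q(V)),\qquad 2p_j(q)=b_j-\mathbb EV^2\kappa_j(q(V))\quad(j=2,3),\qquad S(q)=\mathbb Es(q(V)),$$
$$h(p)=\tfrac12\ln\Big(1+\beta-\beta\,\Phi\big(b_1-2p_1,\ b_2+b_3-2p_2-2p_3\big)\Big).$$
The function $h$ is concave and non-decreasing. Lemma 6 and (10) give (H3).

**Step 1: verification of (H1).** Revealing $\mathcal C$ adds to $\iota$ a non-negative term with mean at most $H(\mathcal C)=o(D)$, so we omit it. Then $\iota=\Lambda-\frac12\sum_\nu(z^\nu)^2$, where $\Lambda=-\ln\int e^{-\mathcal H}d\mu$ and
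$$\mathcal H=\beta E(W)+\sum_j\Big(\frac{Dr_j}2|X_j-X_j^*|^2-\sqrt{Dr_j}\,Z_j\cdot(X_j-X_j^*)\Big).$$

Given $W^*$, the noises $Z_j$ contribute variance $O(D)$, by the Gaussian Poincaré inequality. Removing example $\nu$ lowers $\Lambda$ by a non-negative amount. By Jensen's inequality, this amount is at most the mean of $\frac\beta2(\tau^\nu-\sigma_W(\xi^\nu))^2$ under the remaining posterior. Its second moment is bounded, by Lemma 1. The Efron–Stein inequality gives $\mathbb E\,\mathrm{Var}(\Lambda\mid W^*)=O(D)$.

It remains to bound the variance of $\psi(W^*)=\mathbb E[\Lambda\mid W^*]$. Move the teacher to $\tilde W$, keeping inputs and noises fixed. With $d^2=\mathbb E_\xi(\sigma_{\tilde W}-\sigma_{W^*})^2$, Jensen's inequality gives
$$\psi(\tilde W)-\psi(W^*)\le CD\Big(\theta\,d+d^2+\sum_j|\tilde X_j-X_j^*|\Big).$$
Here $\theta^2=\mathbb E[(\tau^1-\sigma_W(\xi^1))^2\mid W^*]$ for a posterior draw $W$. By exchangeability, $\mathbb E\theta^4\le3/\beta^2$.

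Suppose that only the $m$-th matrix changes, by $\Delta$. Then $d^2\le C\ell_m\|\Delta\|_F^2$, where $\ell_m=\|\mathbb E_\xi yy^\top\|$ and $y$ is the input of that layer. Lemma 1, for independent inputs, gives
$$\mathbb E\ell_m^2\le\mathbb E\big(y(\xi)\cdot y(\tilde\xi)\big)^2=o(K_{m-1}^2).$$

The features are linear in $v$. They are also Lipschitz in $U$. Indeed, for $Q=U\tilde U^\top$ we have $1-Q_{ii}=|u_i-\tilde u_i|^2/2$. The off-diagonal squares in row or column $i$ sum to at most $1-Q_{ii}^2\le|u_i-\tilde u_i|^2$. So $\|\kappa_j(Q)-b_jI\|\le C\|U-\tilde U\|_F^2$, and therefore $|\tilde X_j-X_j^*|\le C\|\Delta\|_F$.

By (S1),
$$\mathrm{Var}\,\psi\le CD^2\sum_{m=1}^L\frac{\mathbb E(\theta^2\ell_m+1)}{K_{m-1}}=o(D^2).$$

**Step 2: verification of (H2).** One more example $(\xi,\tau)$ adds the information $-\mathbb E\ln\mathcal Z-\frac12$. Here $\mathcal Z\in(0,1]$ is the posterior mean of $e^{-\beta(\tau-\sigma_W(\xi))^2/2}$. By Jensen's inequality and Lemma 1, $\ln\mathcal Z$ is bounded in $L^2$. In particular the $i_N$ are uniformly Lipschitz, and two replicas satisfy $I(W;W')=O(D)$.

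Suppose overlaps concentrate, and pass to a subsequence on which their means converge. By Lemma 4, $G_{L+1}$ tends to the corresponding constant $\Phi$ for every pair of replicas. By Proposition 2, the outputs of the teacher and of any finite number of replicas converge jointly to
$$\sqrt\Phi\,z_0+\sqrt{1-\Phi}\,z_j ,$$
with independent standard normal $z_0,z_1,\dots$.

All moments of $\mathcal Z$ therefore converge to those in this Gaussian model. Hence so do its law and, by uniform integrability, $\mathbb E\ln\mathcal Z$. The added information tends to $\frac12\ln(1+\beta(1-\Phi))$, which is (H2).

Lemma 5 now gives
$$i(\alpha,r)=\inf_q\{r\cdot p(q)+F_\alpha[q]\}. \tag{14}$$
Setting $r=0$ and using (10) proves the formula for the free energy.

**Step 3: minimizers.** Rearranging a profile so that it increases with $|V|$ preserves $p_1$ and $S$, and does not increase $p_2$ or $p_3$. Helly's selection theorem and Fatou's lemma then show that (14) has a monotone minimizer $q_r$. They also show that, as $r\to0$, subsequential limits of $q_r$ minimize $F_\alpha$.

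The concave function $f_l$ is differentiable outside a countable set. Fix $\alpha$ outside this set. Every minimizer satisfies
$$f_l'(\alpha)=\tfrac12\ln(1+\beta\epsilon[q]),$$
so all minimizers have the same error.

The function $\Phi$ is the sum of increasing convex functions of $A$ and of $B$. The first term of (3) is a decreasing concave function of $\Phi$. Hence
$$F_\alpha[q\vee q']+F_\alpha[q\wedge q']\le F_\alpha[q]+F_\alpha[q'] .$$
If $q,q'$ are minimizers, then so are $q\vee q'$ and $q\wedge q'$. Since $\epsilon$ is strictly decreasing in the profile, $q=q'$ almost surely. Consequently $p(q_r)\to p(q_\alpha)$ as $r\to0$.

**Step 4: removing the side information.** Take $r\to0$ along points with all $r_j>0$ at which $i(\alpha,\cdot)$ is differentiable. At such points $\nabla_ri=p(q_r)$ and overlaps concentrate. Given $(\mathbb D,\mathcal Y,\mathcal C)$, the minimal mean square error therefore tends to $\epsilon[q_r]$. One more example adds the information $\frac12\ln(1+\beta\epsilon[q_r])+o(1)$.

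Given $\mathbb D$ alone, the information is concave in $P$. So one more example adds $f_l'(\alpha)+o(1)$. The difference of the two increments is
$$I(\tau;\mathcal Y,\mathcal C\mid\xi,\mathbb D),$$
and it vanishes as $N\to\infty$ and then $r\to0$.

By Pinsker's inequality and the bounded fourth moment of $\tau$, the mean square distance between the two optimal predictors is at most $C$ times the square root of this difference. That distance equals the difference of their errors. Hence $\epsilon_g\to\epsilon[q_\alpha]$.

Finally, unrolling the recursion for $G_m$ gives the exact identity
$$G_{L+1}=c^{2L}\,U_{L+1}U_{L+1}'^\top+\sum_{m=1}^L\sum_{n\ge2}c^{2(L-m)}c_n^2\,\hat M_m^{(n)} .$$
Each term is a positive semidefinite kernel in $(W,W')$. Its replica average is the expected squared norm of a posterior mean, so side information can only increase it.

By Proposition 2, $1-\mathbb EG_{L+1}$ is the minimal mean square error up to $o(1)$. We have just shown that the total increase vanishes. So the increase of each term vanishes too.

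With side information, Lemma 4 gives the limits of the moments, where for $m=l$ we use $c_{n_0}^2\hat M_l^{(n_0)}=X_2\cdot X_2'+o(1)$. Letting $r\to0$ proves the claim for $n=n_0$, which was arbitrary. ∎

### A.7. Proofs of Theorems 2–5

**Theorem 2.** Since $\kappa(aq)=O(q^3)$, the ratio $2s(q)/\kappa(aq)$ diverges at both ends of $(0,1)$. Let $\lambda_*$ be its minimum and $q_*$ its smallest minimizer.

For $\lambda<\lambda_*$, the only maximizer in (4) is $0$. For $\lambda=\lambda_*$, the maximizers are $0$ and the minimizers of the ratio. Maximizers are non-decreasing in $\lambda$, so for $\lambda>\lambda_*$ they are at least $q_*$.

For $l=L$, the profile is a single number. It vanishes for small $\alpha$, because $\lambda\le\alpha\beta$, and it tends to $1$ as $\alpha\to\infty$. It must jump across the gap. ∎

**Theorem 3.** Here $\kappa'(\rho)=\arcsin\rho/(\pi-1)$. The expression in (4) increases in $q$ exactly where $\lambda>\lambda_0(q)$, with
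$$\lambda_0(q)=\frac{(\pi-1)\,q}{a\,(1-q)\arcsin(aq)} .$$
Using $\arcsin y\ge y$ and $(1-q^2)^{-1/2}-1\le q^2/(2(1-q^2))$, we find
$$(\ln\lambda_0)'\ge\frac1{1-q}-\frac q{2(1-q^2)}=\frac{2+q}{2(1-q^2)}\ge1 .$$
So $\lambda_0$ increases strictly from $(\pi-1)/a^2$ to $\infty$. This proves the claims on (4).

For $l=L$, we have $F_\alpha'(q)>0$ exactly where $\alpha<\alpha(q):=(\beta^{-1}+\epsilon[q])\,\lambda_0(q)$. For $\beta\le4/3$,
$$(\ln\alpha(q))'\ge1-\frac{\beta\pi}{2(\pi-1)}>0 .$$
Thus $\alpha(q)$ increases strictly from $\alpha(0)=\alpha_c$ to $\infty$, which proves the remaining claims. ∎

**Theorem 4.** The rows of $W^*_{m+1}$ and those of $W^*_{m+1}\Theta_m$ are two orthonormal families. Hence there is an orthogonal matrix $O_m$, depending measurably on $W^*_{m+1}$, with
$$W^*_{m+1}O_m\Theta_m=W^*_{m+1},\qquad \mathrm{rank}(O_m-I)\le2K_{m+1}.$$
Put $W_m=O_m\Theta_mW_m^*$, with $O_{L+1}=\Theta_{L+1}=1$. Given the higher teacher layers, each $W_m$ with $m\le L$ is uniform. So $(W,W^*)$ is a coupling.

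We claim that $G_m=O_m\Theta_m+o(1)$. This is exact for $m=1$. If it holds for $m\le L$, then $\|G_m-\Theta_m\|_F^2=o(K_m)$. Since $\kappa$ is even, Lemma 3(a) lets us replace $\kappa(G_m)$ with $\kappa(1)I$. Therefore
$$G_{m+1}=O_{m+1}\Theta_{m+1}W^*_{m+1}\big(c^2O_m\Theta_m+\kappa(1)I\big)W_{m+1}^{*\top}+o(1)=O_{m+1}\Theta_{m+1}+o(1).$$
In particular $G_{L+1}\to1$. Proposition 2 gives both assertions. ∎

**Theorem 5.** (a) We have $\partial_B\Phi=c^{2(L-l)}>0$, and $V$ is unbounded. So $\lambda(V)$ is arbitrarily large with positive probability. For large $\lambda$, zero is not a maximizer in (4).

(b) Put $\varphi(x)=1-k(1-x)$. This map is increasing and satisfies $x<\varphi(x)\le\chi x$ on $(0,1)$. Its iterates converge to $1$ there. For $l=1$ and $x=\kappa(1)-A$,
$$\epsilon[q]=\varphi^{\circ(L-1)}(x)+O(c^{2L}),\qquad \kappa(1)\,\mathbb E(1-q)\le x\le\kappa'(1)\,\mathbb E(1-q).$$

Suppose that minimizers with $\epsilon[q]\in[\delta,1-\delta]$ exist along a sequence $L\to\infty$. Then $x\to0$, so $\mathbb Es(q)\to\infty$ by Jensen's inequality. Comparison with $q=0$ gives $\mathbb Es(q)\le\frac\alpha2\ln(1+\beta)$. Hence $\alpha\to\infty$.

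Choose $j$ with $\varphi^{\circ j}(\delta/4)>1-\delta/2$. Put $\tilde q=1-\gamma(1-q)$ with $\gamma=\chi^{-j}\kappa(1)/\kappa'(1)$. The corresponding $\tilde x$ satisfies $\varphi^{\circ j}(\tilde x)\le x$. For large $L$ it follows that $\varphi^{\circ(L-1)}(\tilde x)<\delta/4$, and so $\epsilon[\tilde q]\le\delta/2$.

Passing from $q$ to $\tilde q$ raises the entropy term by at most $\frac12\ln(1/\gamma)$, which does not depend on $L$. It lowers the first term of (3) by at least
$$\frac\alpha2\ln\frac{1+\beta\delta}{1+\beta\delta/2}\to\infty .$$
This contradicts minimality. The curve runs from $\epsilon^{(1)}$ to $0$, and $\epsilon^{(1)}\to1$ as $L\to\infty$. It therefore jumps across $[\delta,1-\delta]$. ∎
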